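\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}
\usepackage{array}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue,linkcolor=blue}

\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\BR}{\mathrm{BR}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]

\title{Iterated Elimination of $\eps$-Dominated Mixed Strategies Can Take Doubly Exponentially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Echenique and Friedenberg show that iterated elimination of dominated mixed strategies ends at most one round after iterated elimination of dominated pure strategies. This note studies the lag in finite two-player games when a strategy is deleted only if it is beaten by more than a margin $\eps>0$. For each $\eps>0$, there are $n\times n$ games, with payoffs in a fixed finite set of multiples of $\eps$, in which the pure procedure terminates at round $2$ and the mixed procedure terminates only after $2^{2^{\Omega(n^2)}}$ rounds. This is nearly the worst case: If the payoffs and the margin are integers bounded by $H$, a mixed procedure that terminates does so within $H^{2^{O(n^2\log n)}}$ rounds. Deciding which of two pure strategies the mixed procedure eliminates first takes polynomial time when $\eps=0$, and is 2EXPTIME-hard for each rational $\eps>0$.
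\end{abstract}

\section{Introduction}

Iterated dominance gives a way to measure strategic reasoning: The more rounds a choice survives, the more orders of belief in rationality it is consistent with. (See \citealp{bernheim} and \citealp{pearce}.) \citet{ef} ask whether this measure depends on modeling players as choosing pure or mixed strategies. They find that it hardly does. In compact and continuous games, the mixed procedure ends at most one round after the pure procedure, and each pure strategy survives equally long in both. Moreover, the mixed procedure can be run by testing only against the opponents' pure strategies.

These results treat every payoff loss, however small, as grounds for elimination. A researcher working with observed choices will often tolerate losses up to some margin $\eps$. (See \citealp{radner} for $\eps$-equilibrium; see \citealp{dfm} and \citealp{wang} for rationalizability and dominance of pure actions with a margin.) The case for working with mixed strategies is then stronger. Every $\eps$-equilibrium survives the mixed procedure, although it may put weight on strategies that the pure procedure deletes. So it is natural to ask how much of the one-round bound is left when $\eps>0$.

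A Prisoner's Dilemma already shows that the mixed procedure need not terminate. But there the surviving sets converge quickly, and the two procedures agree on every pure strategy. We show that the disagreement can be far more severe. We construct $n\times n$ games in which both procedures terminate, and in which one pure strategy is eliminated in round $2$ by the pure procedure but only after $2^{2^{\Omega(n^2)}}$ rounds by the mixed procedure. (See Theorem~\ref{thm:lower}.) For two-player games with integer payoffs and margin, we prove an upper bound on all finite lags that matches the construction up to a factor $O(\log n)$ in the top exponent. (See Theorem~\ref{thm:upper}.) The games depend on $\eps$ and use exact ties, so these are worst-case results.

The proof goes through an auxiliary dynamical system, which we call a network. With a margin, a good strategy can be mixed with some amount of a bad one. The largest admissible amount is a real number that is updated in every round. We show that a game can be designed so that order $n^2$ such numbers follow a prescribed arithmetic recursion exactly.

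The same device applies to the inference problem that motivates \citet{ef}. Suppose a researcher sees two pure choices and asks which is consistent with more rounds of reasoning about mixed strategies. When $\eps=0$, their results answer the question in polynomial time. For each rational $\eps>0$, it is 2EXPTIME-hard, even though the game is given as an explicit payoff matrix. (See Theorem~\ref{thm:hard}.)

We know of no earlier bounds on the length of the mixed procedure with a positive margin, but several ingredients have precedents. Letting probabilities carry the values of a circuit is standard for Nash equilibria \citep{dgp,ey}, as is producing tiny numbers by repeated squaring. The closest quantitative results concern value iteration. \citet{him} prove doubly exponential lower and upper bounds on its running time in concurrent reachability games. \citet{balaji} prove that its outcome in Markov decision processes is EXPTIME-complete; like them, we use a common offset to simulate subtraction by monotone operations. In those models, the states and transitions are part of the input. Here they have to be built from the mixtures of a one-shot game, and that is the main work.

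\section{Setup and definitions}

\paragraph{Game} Throughout, $G=(S_1,S_2,u_1,u_2)$ is a finite two-player game and $\eps\geq0$ is a margin. Payoffs are extended bilinearly to mixed strategies, with a player's own strategy written first. A pure strategy is identified with the mixture that plays it for sure. The game is symmetric if $S_1=S_2$ and $u_1=u_2$; we then drop the player subscripts.

\paragraph{Elimination with a margin} At $\eps=0$, the next two definitions are those of \citet{ef}.

\begin{definition}
A pure strategy $s_i\in X_i$ is \textbf{$\eps$-dominated} given $X_i\times X_{-i}\subseteq S_i\times S_{-i}$ if some $\rho_i\in\Delta(X_i)$ satisfies $u_i(\rho_i,s_{-i})>u_i(s_i,s_{-i})+\eps$ for all $s_{-i}\in X_{-i}$.
\end{definition}

\begin{definition}
A mixed strategy $\sigma_i\in\Xi_i$ is \textbf{$\eps$-dominated} given $\Xi_i\times\Xi_{-i}\subseteq\Delta(S_i)\times\Delta(S_{-i})$ if some $\rho_i\in\Xi_i$ satisfies $u_i(\rho_i,\sigma_{-i})>u_i(\sigma_i,\sigma_{-i})+\eps$ for all $\sigma_{-i}\in\Xi_{-i}$.
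\end{definition}

\noindent The \textbf{pure procedure} starts from $S_i^0=S_i$ and obtains $S_i^{m+1}$ from $S_i^m$ by deleting all strategies that are $\eps$-dominated given $S_i^m\times S_{-i}^m$. The \textbf{mixed procedure} starts from $\Sigma_i^0=\Delta(S_i)$ and obtains $\Sigma_i^{m+1}$ from $\Sigma_i^m$ by deleting all strategies that are $\eps$-dominated given $\Sigma_i^m\times\Sigma_{-i}^m$.

\paragraph{Termination} A strategy is \textbf{eliminated in round $m$} if it lies in the set with index $m-1$ but not in the set with index $m$. A procedure \textbf{terminates at $M$} if $M$ is the least index from which both players' sets are constant.

\paragraph{Best replies} Call $x\in\Delta(S_i)$ an \textbf{$\eps$-best reply} to $y\in\Delta(S_{-i})$ if $u_i(s_i,y)-u_i(x,y)\leq\eps$ for all $s_i\in S_i$. The $\eps$-best replies to a given $y$ form the intersection of a simplex with one half-space. So they form a polytope, each vertex of which is supported on at most two pure strategies. Write $\BR_i(Y)$ for the set of $\eps$-best replies to members of $Y$. The following version of the lemma of \citet{pearce} is proved in the Appendix.

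\begin{lemma}\label{lem:br}
For each $m$, $\Sigma_i^{m+1}=\BR_i(\conv\Sigma_{-i}^m)$ and $S_i^{m+1}=S_i\cap\BR_i(\Delta(S_{-i}^m))$. These sets are non-empty and compact.
\end{lemma}

\section{Motivating example}

Fix $\eps\in(0,1)$ and consider this Prisoner's Dilemma.

\begin{center}
\setlength{\extrarowheight}{2pt}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$C$} & \multicolumn{1}{c}{$D$}\\\cline{2-3}
$C$ & $3,3$ & $0,4$\\\cline{2-3}
$D$ & $4,0$ & $2,2$\\\cline{2-3}
\end{tabular}
\end{center}

\noindent The pure procedure deletes $C$ and terminates at $1$.

For the mixed procedure, identify a mixture with its probability of $C$. Playing $x$ against $y$ loses $x(2-y)$ relative to playing $D$. By Lemma~\ref{lem:br}, $\Sigma^m=[0,t_m]$, where
\[
t_0=1\qquad\text{and}\qquad t_{m+1}=\frac{\eps}{2-t_m}.
\]
The map $t\mapsto\eps/(2-t)$ is strictly increasing and $t_1<t_0$. So $t_m$ falls in every round, toward $1-\sqrt{1-\eps}$, and the mixed procedure never terminates.

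This failure is mild, since convergence is geometric and both procedures eliminate $C$ in round $1$. But the example shows the mechanism we will use. The pair $(D,C)$ stores a number, and each round applies an increasing nonlinear map to the number stored by the opponent. A game with $n$ strategies has order $n^2$ such pairs.

\section{Main result}

\begin{theorem}\label{thm:lower}
Fix $\eps>0$ and integers $k,h\geq2$. There is a symmetric game with $4k+50$ strategies per player, whose payoffs are integer multiples of $\eps/(48h)$ of absolute value at most $5\cdot10^4\eps$, and a pure strategy $w$, such that:
\begin{enumerate}
\item The pure procedure terminates at $2$ and eliminates $w$ in round $2$.
\item The mixed procedure terminates and eliminates $w$, but $w\in\Sigma^m$ for all $m\leq h^{2^{k^2}}$.
\end{enumerate}
\end{theorem}

\noindent With $h=2$, the payoffs come from a finite set that does not depend on $k$. The next theorem, proved in the Appendix, shows that finite lags cannot be much longer.

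\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. Suppose each of two players has at most $n\geq2$ strategies, and the payoffs and $\eps$ are integers of absolute value at most $H$, where $H\geq2$. Let $R=H^{2^{cn^2\log n}}$.
\begin{enumerate}
\item If the mixed procedure eliminates a pure strategy, it does so by round $R$.
\item If the mixed procedure terminates, it does so by round $R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\eps=48h$ in Theorem~\ref{thm:lower}. The payoffs are then integers bounded by $H=24\cdot10^5h\leq h^{23}$, and the lag is at least $H^{2^{\Omega(n^2)}}$. So the two theorems differ only by a factor $O(\log n)$ in the top exponent.
\end{remark}

\begin{remark}
The game in Theorem~\ref{thm:lower} has to depend on $\eps$. In a fixed game, the two procedures agree on pure strategies once $\eps$ is small enough. (See Lemma~\ref{lem:small}.)
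\end{remark}

The rest of this section proves Theorem~\ref{thm:lower}.

\subsection{An auxiliary dynamical system}

Let $I=[-\frac12,\frac12]$.

\begin{definition}
A \textbf{gate} with $d\in\{0,1,2,3\}$ inputs and \textbf{cap} $c\in I$ is a function $f:I^d\to I$ of the form $f(q)=\min\{c,\max\{-\frac12,g(q)\}\}$, where the \textbf{rule} $g$ is one of the following:
\begin{enumerate}
\item $g\equiv\frac12$, so that $f\equiv c$;
\item $g(q)=q_1+q_2+\kappa q_1q_2$, where $d=2$ and $\kappa\in\{-1,1\}$;
\item $g(q)=\max_{\alpha\in\mathcal A}\alpha\cdot q$;
\item $g(q)=\min_{\alpha\in\mathcal A}\alpha\cdot q$.
\end{enumerate}
In the last two cases, $\mathcal A$ consists of one or two vectors in $[\frac14,1]^d$, each with coordinate sum at least $1$.
\end{definition}

\noindent Every gate satisfies $f(\frac12,\ldots,\frac12)=c$.

A network connects gates by wires. Each wire is a pair of objects, which will play the roles that $D$ and $C$ played in the example.

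\begin{definition}
A \textbf{network} consists of disjoint finite sets $A$ of \textbf{sources} and $B$ of \textbf{sinks}, and finitely many \textbf{blocks}. Each source $a$ has a list $a[1],a[2],\ldots$ of sources, and each sink $b$ has a list $b[1],b[2],\ldots$ of sinks. Each block $\gamma$ has a non-empty rectangle $A_\gamma\times B_\gamma\subseteq A\times B$ and a gate $f_\gamma$. The elements of the rectangles are called \textbf{wires}. We require:
\begin{enumerate}
\item The rectangles are pairwise disjoint.
\item If $(a,b)\in A_\gamma\times B_\gamma$, the lists of $a$ and $b$ have one entry for each input of $f_\gamma$, and $(a[r],b[r'])$ is a wire if and only if $r=r'$.
\item For each $\gamma$, a source or sink occurs in at most one position $r$ in the lists of the members of $A_\gamma\cup B_\gamma$. If it occurs, call $r$ its \textbf{position in $\gamma$}.
\end{enumerate}
\end{definition}

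\noindent Let $W$ be the set of wires. The inputs of a wire $e=(a,b)$ in block $\gamma$ are the wires $e[r]=(a[r],b[r])$. Define $F:I^W\to I^W$ by $F(\xi)_e=f_\gamma(\xi_{e[1]},\ldots,\xi_{e[d]})$. The \textbf{trajectory} of the network is given by $\xi^0\equiv\frac12$ and $\xi^{m+1}=F(\xi^m)$.

To read the trajectory off a game, we mark a non-empty set of wires and fix a threshold $\theta\in I$. Let $\bar\xi$ equal $\theta$ on the marked wires and $-\frac12$ on all others. The marking is \textbf{admissible} if $F(\bar\xi)_e<\theta\leq\xi^1_e$ for each marked wire $e$.

\begin{proposition}\label{pro:sim}
Fix a network and an admissible marking, and let $\eps=2$. There is a symmetric game, with a pure strategy $w_e$ for each marked wire $e$, such that:
\begin{enumerate}
\item The pure procedure terminates at $2$ and eliminates each $w_e$ in round $2$.
\item For each $m\geq1$, $w_e\in\Sigma^m$ if and only if $\xi^m_e\geq\theta$.
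\item If the trajectory is eventually constant, the mixed procedure terminates.
\end{enumerate}
\end{proposition}

\noindent The game is written out in Section~\ref{sec:sim}. Multiplying its payoffs by $\eps/2$ gives the same conclusions for any $\eps>0$.

\subsection{Late termination}

The network for Theorem~\ref{thm:lower} produces a tiny number $\delta$ by repeated squaring, and then counts down in steps of $\delta$. Gates are increasing, so the squaring has to carry both a number and its negative. Two cycles of coprime lengths let order $k$ strategies carry order $k^2$ squarings.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take sources $a_i^+,a_i^-$ for $i\in\mathbb Z_k$ and sinks $b_j^+,b_j^-$ for $j\in\mathbb Z_{k+1}$. The list of $a_i^\pm$ is $(a_{i-1}^+,a_{i-1}^-)$ and the list of $b_j^\pm$ is $(b_{j-1}^+,b_{j-1}^-)$. For each sign there are three blocks:
\[
\{a_0^\pm\}\times\{b_0^\pm\},\qquad
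\{a_0^\pm\}\times\{b_j^\pm:j\neq0\},\qquad
\{a_i^\pm:i\neq0\}\times\{b_j^\pm:j\in\mathbb Z_{k+1}\}.
\]
The first has the constant gate $\pm1/h$. The other two have rule $q_1+q_2\mp q_1q_2$ and cap $\frac12$.

Let $L=k(k+1)$. By the Chinese Remainder Theorem, these wires can be listed without repetition as
\[
e_l^\pm=\big(a^\pm_{l\bmod k},\;b^\pm_{l\bmod(k+1)}\big),\qquad l=0,\ldots,L-1.
\]
For $l\geq1$, the inputs of $e_l^\pm$ are $e_{l-1}^+$ and $e_{l-1}^-$. Its gate sends $(\frac12,\frac12)$ to $\frac12$ and $(x,-x)$ to $\pm x^2$. By induction on $l$,
\begin{equation}\label{eq:chain}
\xi^m_{e_l^\pm}=\tfrac12\ \text{ for } m\leq l,\qquad\text{and}\qquad \xi^m_{e_l^\pm}=\pm h^{-2^l}\ \text{ for } m>l.
\end{equation}

Add a source $a^*$ with list $(a^*,a^-_{k-1})$ and a sink $b^*$ with list $(b^*,b^-_k)$. The wire $e^*=(a^*,b^*)$ forms a seventh block, with rule $q_1+q_2$ and cap $\frac12$. Its inputs are $e^*$ and $e^-_{L-1}$. A source and a sink form a wire exactly when their superscripts agree, so the requirements on a network hold. With $\delta=h^{-2^{L-1}}$, equation~\eqref{eq:chain} gives $\xi^m_{e^*}=\frac12$ for $m\leq L$ and
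\[
\xi^{L+t}_{e^*}=\max\{-\tfrac12,\ \tfrac12-t\delta\}\qquad\text{for } t\geq0.
\]
In particular, the trajectory is eventually constant.

Mark $e^*$ and set $\theta=0$. The marking is admissible, since $F(\bar\xi)_{e^*}=-\frac12$. Apply Proposition~\ref{pro:sim} and let $w=w_{e^*}$. Then $w\in\Sigma^m$ if and only if $m\leq L+1/(2\delta)$. Since $L-1\geq k^2+1$, we have $1/(2\delta)\geq h^{2^{k^2}}$.

It remains to inspect the game of Section~\ref{sec:sim}. It has $4k+4$ sources and sinks, four further strategies for each of the two constant blocks, seven for each of the other five blocks, and the three strategies $o$, $j^*$, and $w$. The total is $4k+50$. Before $w$ is added, all payoffs at $\eps=2$ are multiples of $1/(24h)$, bounded by $10^5$ in absolute value. Payoffs involving $w$ are averages over $a^*$ and $b^*$. Each such average is either the constant $\frac1{24}$ or a multiple of $\frac14$, so the same holds after $w$ is added. Rescaling by $\eps/2$ completes the proof.
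\end{proof}

\subsection{Proof of the simulation}\label{sec:sim}

We first represent a gate by two finite sets, whose members we call tokens and judges. In the game, judges will be the deviations with which a mixture is compared. Tokens will be strategies of the opponent that a justifying belief has to use. Part~2 of the next lemma will supply a profitable deviation, and part~3 will supply a justifying belief.

\begin{lemma}\label{lem:gate}
Let $f$ be a gate with $d$ inputs and cap $c$. There are finite sets $T$ of \textbf{tokens} and $J$ of \textbf{judges}, numbers $v_j(\tau)\in[-3,3]$, and affine functions $p_{jr}:[-1,1]\to[-3,3]$, for $j\in J$, $\tau\in T$, and $r=1,\ldots,d$, with the following properties. (For $\mu\in\Delta(J)$, $v_\mu$ and $p_{\mu r}$ denote averages.)
\begin{enumerate}
\item Some judge $j$ has $v_j\equiv c$ and $p_{jr}\equiv0$ for all $r$.
\item For each $q\in I^d$, there are $\mu\in\Delta(J)$ and $\pi\in\mathbb R^d_+$, with $\pi_{r'}\leq4\pi_r$ for all $r,r'$, such that
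\[
v_\mu(\tau)\leq f(q)\ \text{ for all }\tau\in T,\qquad p_{\mu r}(t)=\pi_r(q_r-t)\ \text{ for all } r\text{ and }t.
\]
\item For each $q\in I^d$, there are $\tau\in T$ and $\lambda\in[0,2]^d$ such that
\[
v_j(\tau)-\sum_r\lambda_rp_{jr}(q_r)\geq f(q)\qquad\text{for all } j\in J.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first obtain parts 2 and 3 with the rule $g$ in place of $f$.

\emph{Constant rule.} Use one token and one judge, with $v=\frac12$ and $p_r\equiv0$. Take $\pi=\lambda=0$.

\emph{Product rule.} Use one token and judges $s\in\{-1,1\}^2$, with
\[
v_s=s_1+s_2,\qquad p_{s1}(t)=s_1-t,\qquad p_{s2}(t)=s_2-(1+\kappa s_1)t.
\]
These expressions are affine in $s$. For part 2, let $\mu$ have mean $(q_1,(1+\kappa q_1)q_2)$ and take $\pi=(1,1+\kappa q_1)$. For part 3, take $\lambda=(1+\kappa q_2,1)$. The left-hand side then equals $g(q)$ for every $s$.

\emph{Maximum rule.} Use tokens $\alpha\in\mathcal A$ and judges $s\in\{-1,1\}^d$, with $v_s(\alpha)=\alpha\cdot s$ and $p_{sr}(t)=s_r-t$. For part 2, let $\mu$ have mean $q$ and take $\pi_r=1$. For part 3, let $\alpha$ attain the maximum and take $\tau=\lambda=\alpha$.

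\emph{Minimum rule.} Use one token and judges $(\alpha,s)\in\mathcal A\times\{-1,1\}^d$, with $v=\alpha\cdot s$ and $p_r(t)=\alpha_r(s_r-t)$. For part 2, fix an $\alpha$ that attains the minimum, let $s$ have mean $q$, and take $\pi=\alpha$. For part 3, take $\lambda_r=1$. The left-hand side for judge $(\alpha,s)$ is $\alpha\cdot q\geq g(q)$.

Next, add a token at which every $v_j$ equals $-\frac12$. Parts 2 and 3 now hold for $\max\{-\frac12,g\}$: When $g(q)<-\frac12$, use the new token and $\lambda=0$ in part 3. Finally, add a judge as in part 1. Parts 2 and 3 now hold for $f$: When $f(q)=c$, use the new judge and $\pi=0$ in part 2.
\end{proof}

We can now define the game. Take disjoint sets $T_\gamma$ and $J_\gamma$ from Lemma~\ref{lem:gate}, one pair for each block. Add one more judge $j^*$, called the \textbf{guard}, and one more strategy $o$. Let
\[
T=\bigcup_\gamma T_\gamma,\qquad J=\{j^*\}\cup\bigcup_\gamma J_\gamma,\qquad S=A\cup B\cup T\cup J\cup\{o\}.
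\]
With $K=10^5$, the payoff $u(\text{row},\text{column})$ is as follows.

\begin{center}
\setlength{\extrarowheight}{3pt}
\begin{tabular}{l|ccccc}
 & $o$ & token $\tau$ & source & sink & judge\\\hline
source & $0$ & $-2^{\dagger}$ & $-2^{\ddagger}$ & $-2$ & $-K$\\
sink & $-40$ & $-4^{\dagger}$ & $-2$ & $-2^{\ddagger}$ & $-K$\\
token & $-2$ & $-K$ & $-K$ & $-K$ & $-K$\\
$o$ & $0$ & $-K$ & $-K$ & $-K$ & $-K$\\
guard $j^*$ & $0$ & $-7/4$ & $1/24$ & $1/24$ & $1/24$\\
judge $j\in J_\gamma$ & $0$ & $-1-v_j(\tau)$ & $p_{jr}(-1)$ & $p_{jr}(1)$ & $0$
\end{tabular}
\end{center}

\noindent An entry marked $\dagger$ applies if the row lies in $A_\gamma\cup B_\gamma$, where $\gamma$ is the block of $\tau$. An entry marked $\ddagger$ applies if the column is on the list of the row. Otherwise these entries are $-K$. In the last row, the entry is $-20$ if $\tau\notin T_\gamma$. The index $r$ is the position of the column in $\gamma$, and the entry is $0$ if the column has no position in $\gamma$. The strategies $w_e$ are added in the last step of the proof.

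\begin{proof}[Proof of Proposition~\ref{pro:sim}]
For a strategy $s$, a sink $b$, and $t\in[-1,1]$, write
\[
[s,b;t]=\tfrac{1-t}2\,s+\tfrac{1+t}2\,b.
\]
For a judge $j$, let $E_j(x,y)=u(j,y)-u(x,y)-2$, and define $E_\mu$ for $\mu\in\Delta(J)$ by averaging. Against every column, the guard does at least as well as every strategy outside $J$. So $x$ is an $\eps$-best reply to $y$ if and only if $E_j(x,y)\leq0$ for all $j\in J$.

\medskip
\noindent\emph{Step 1: The shape of the surviving sets.} Let $P=(A\cup\{o\}\cup J)\times B$. For $z\in[-\frac9{10},\frac{47}{49}]^P$, let $C(z)$ be the convex hull of the following \textbf{generators}: the members of $S\setminus B$, and the mixtures $[s,b;z_{sb}]$ for $(s,b)\in P$. We claim that, for every compact $Y\subseteq\Delta(S)$ that contains $o$,
\begin{equation}\label{eq:shape}
\conv\BR(Y)=C(z),\qquad\text{where } z_{sb}=\max\{t:[s,b;t]\in\BR(Y)\}\in[-\tfrac9{10},\tfrac{47}{49}].
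\end{equation}

Each member of $S\setminus B$, and each $[s,b;-\frac9{10}]$ with $(s,b)\in P$, is an $\eps$-best reply to $o$. Against every column, the guard beats each sink by at least $\frac{49}{24}$ and each token by at least $2$. So an $\eps$-best reply puts weight at most $\frac{48}{49}$ on sinks, which gives the range of $z_{sb}$. Also, no proper mixture of a token and a sink is an $\eps$-best reply. Hence each member of $\BR(Y)$ that is supported on at most two strategies lies in $C(z)$. Such members have the same convex hull as $\BR(Y)$, and \eqref{eq:shape} follows.

By Lemma~\ref{lem:br}, we therefore have $\conv\Sigma^m=C(z^m)$ for all $m\geq1$, where $z^m$ is given by \eqref{eq:shape} with $Y=\conv\Sigma^{m-1}$.

\medskip
\noindent\emph{Step 2: Clashes.} Let $x$ and $y$ be mixtures whose positive weights are all at least $\frac1{49}$. This covers pure strategies and every $[s,b;t]$ with $t\in[-\frac9{10},\frac{47}{49}]$. Say that $y$ \textbf{clashes} with $x$ if $u(s,s')=-K$ for some $s$ in the support of $x$ and some $s'$ in the support of $y$. All payoffs are at most $3$, and judges' payoffs are at least $-20$. So a clash implies
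\[
E_j(x,y)\geq-20-\Big(3-\frac K{49^2}\Big)-2>0\qquad\text{for every } j\in J.
\]

Now let $x=[a,b;t]$, with $a\in A\cup\{o\}$ and $-\frac9{10}<t\leq\frac{47}{49}$. Then $E_j(x,o)=18+20t>0$ for all $j$. Against any other column, $x$ earns at most $-2$. Hence
\begin{equation}\label{eq:guard}
E_{j^*}(x,s)>0\qquad\text{for all } s\in S\setminus T.
\end{equation}
If $(a,b)$ is not a wire, every token clashes with $x$, so $x$ is not an $\eps$-best reply to any belief. Thus $z^m_{ab}=-\frac9{10}$ for all $m\geq1$.

Call $z$ \textbf{regular} if $z_e\in I$ for each wire $e$, and $z_{ab}=-\frac9{10}$ for all other $(a,b)\in(A\cup\{o\})\times B$.

\medskip
\noindent\emph{Step 3: A wire reaches the value of its gate.} Fix a wire $e=(a,b)$ in block $\gamma$, and let $x=[a,b;t]$. For $\tau\in T_\gamma$, we have $u(x,\tau)=-3-t$. Against each $a[r]$ and each $b[r]$, $x$ earns $-2$. So, for $j\in J_\gamma$,
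\begin{equation}\label{eq:excess}
E_j(x,\tau)=t-v_j(\tau),\qquad E_j(x,a[r])=p_{jr}(-1),\qquad E_j(x,b[r])=p_{jr}(1).
\end{equation}

Fix $q\in I^d$ and let $y_r=[a[r],b[r];q_r]$. Suppose that $Y$ is convex and contains $T_\gamma$ and each $y_r$. We claim that $x\in\BR(Y)$ whenever $t\leq f_\gamma(q)$. Take $\tau$ and $\lambda$ from part 3 of Lemma~\ref{lem:gate}, and let $y\in Y$ be proportional to $\tau+\sum_r\lambda_ry_r$. Then $E_j(x,y)$ has the sign of $E_j(x,\tau)+\sum_r\lambda_rE_j(x,y_r)$. Since $\sum_r\lambda_r\leq6$ and $t\leq\frac12$, this quantity is
\begin{itemize}
\item equal to $t-v_j(\tau)+\sum_r\lambda_rp_{jr}(q_r)\leq t-f_\gamma(q)\leq0$, if $j\in J_\gamma$;
\item at most $(-20+1+t)+6\cdot3<0$, if $j$ belongs to another block;
\item at most $(-\frac74+1+t)+\frac6{24}\leq0$, if $j=j^*$.
\end{itemize}
This proves the claim.

\medskip
\noindent\emph{Step 4: A wire does not exceed the value of its gate.} Keep $e$ and $x$ as in Step 3. Let $z$ be regular and set $q_r=z_{e[r]}$. We claim that $x\notin\BR(C(z))$ whenever $t>f_\gamma(q)$. By Step 1, we may assume $t\leq\frac{47}{49}$.

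By \eqref{eq:guard}, a belief to which $x$ is an $\eps$-best reply must put positive weight on tokens. The only generators that involve tokens are the tokens themselves. So it suffices to find $\mu\in\Delta(J)$ for which $E_\mu(x,\cdot)$ is non-negative on all generators and positive on all tokens.

Take $\mu$ and $\pi$ from part 2 of Lemma~\ref{lem:gate}. Step 2 handles the generators that clash with $x$. Since the rectangles are disjoint, every other generator is supported on $o$, $T_\gamma$, and the lists of $a$ and $b$. Using \eqref{eq:excess} and $t>-\frac12$, the values of $E_\mu(x,\cdot)$ on these generators are:
\[
\begin{array}{ll}
\tau\in T_\gamma: & t-v_\mu(\tau)>0,\\[3pt]
o: & 18+20t>8,\\[3pt]
a[r]: & \pi_r(q_r+1)\geq0,\\[3pt]
{[a[r],b[r];q_r]}: & p_{\mu r}(q_r)=0,\\[3pt]
{[a[r],b[r'];-\frac9{10}]},\ r\neq r':\quad & \frac{19}{20}\pi_r(q_r+1)+\frac1{20}\pi_{r'}(q_{r'}-1)\geq\frac1{40}(19\pi_r-3\pi_{r'})\geq0,\\[3pt]
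{[o,b[r];-\frac9{10}]}: & \text{at least }\frac{19}{20}\cdot8-\frac3{20}>0.
\end{array}
\]
This proves the claim.

The same argument covers the first round. Suppose $t$ exceeds the cap of $f_\gamma$, and let $j\in J_\gamma$ be the judge in part 1 of Lemma~\ref{lem:gate}. By Step 2 and \eqref{eq:excess}, $E_j(x,\cdot)$ is non-negative on $S$ and positive on $T$. So $x\notin\BR(\Delta(S))$.

\medskip
\noindent\emph{Step 5: The trajectory.} Apply Step 3 with $Y=\Delta(S)$ and $q=(\frac12,\ldots,\frac12)$. Together with the end of Step 4, it shows that $z^1_e$ is the cap of the gate of $e$, which is $\xi^1_e$. By Steps 2--4 and induction, for all $m\geq1$, $z^m$ is regular, agrees with $\xi^m$ on wires, and
\begin{equation}\label{eq:track}
[a,b;t]\in\Sigma^m\quad\text{if and only if}\quad t\leq\xi^m_{(a,b)},\qquad\text{for each wire }(a,b).
\end{equation}

It remains to control the coordinates $z^m_{jb}$ with $j\in J$. Sinks earn $-K$ against judges. So, for $t\in[-\frac9{10},\frac{47}{49}]$, every generator that involves a judge clashes with $[j,b;t]$. By Step 2, if $[j,b;t]$ is an $\eps$-best reply to a convex combination of generators, it remains one when the clashing generators are dropped and the weights are renormalized. Hence $z^{m+1}_{jb}$ depends on $z^m$ only through $\xi^m$. If $\xi^m$ is eventually constant, then so are $z^m$ and $\Sigma^{m+1}=\BR(C(z^m))$.

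\medskip
\noindent\emph{Step 6: The marked wires.} For each marked wire $e=(a,b)$, add a pure strategy $w_e$ that duplicates $[a,b;\theta]$. Formally, let $\hat S$ be the enlarged strategy set. Let $\varphi:\Delta(\hat S)\to\Delta(S)$ be the affine map that fixes $S$ and sends $w_e$ to $[a,b;\theta]$, and set $\hat u(x,y)=u(\varphi(x),\varphi(y))$. Then $x$ is an $\eps$-best reply to $y$ if and only if $\varphi(x)$ is an $\eps$-best reply to $\varphi(y)$. By Lemma~\ref{lem:br} and induction, the mixed procedure in the enlarged game has sets $\varphi^{-1}(\Sigma^m)$. Parts 2 and 3 now follow from Step 5.

Consider the pure procedure in the enlarged game. The members of $S\setminus B$ include $o$ and are $\eps$-best replies to $o$, so they are never eliminated. The sinks are eliminated in round 1. Each $w_e$ survives round 1, by \eqref{eq:track} and $\theta\leq\xi^1_e$. Finally, $\varphi(\Delta(\hat S^1))\subseteq C(z)$ for any regular $z$ that agrees with $\bar\xi$ on wires. Since $F(\bar\xi)_e<\theta$, Step 4 shows that $w_e$ is eliminated in round 2. This proves part 1.
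\end{proof}

\section{Comparing levels of reasoning}

When $\eps=0$, a pure strategy is eliminated in the same round by both procedures \citep[Lemma~1]{ef}. That round can be found in polynomial time by linear programming. (See, e.g., \citealp{cs}.) When $\eps>0$, Theorem~\ref{thm:lower} shows that running the mixed procedure can take very long. It leaves open whether some other characterization could rank strategies quickly. The next theorem rules this out. Recall that 2EXPTIME is the class of problems solvable in time $2^{2^{p(N)}}$, for a polynomial $p$ in the input length $N$.

\begin{theorem}\label{thm:hard}
Fix a rational $\eps>0$. The following problem is 2EXPTIME-hard under polynomial-time reductions: Given the rational payoff matrix of a symmetric two-player game and pure strategies $w_1$ and $w_2$, decide whether the mixed procedure eliminates $w_1$ in an earlier round than $w_2$. This holds even for games in which the pure procedure terminates at $2$, the mixed procedure terminates, and each procedure eliminates both strategies.
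\end{theorem}

\noindent By the time hierarchy theorem, no algorithm solves the problem even in exponential time.

The proof runs a computation during the countdown of Theorem~\ref{thm:lower}. Define a \textbf{program} to be a map $X\mapsto X'$ on $\mathbb R^D$ in which each coordinate is given by an instruction of one of two forms:
\[
X'_\nu=\tfrac12(\pm X_r\pm X_s)\quad(r=s\text{ is allowed}),\qquad\text{or}\qquad X'_\nu=\tfrac12|X_r|.
\]
A program maps $[-1,1]^D$ into itself. Write $X^t$ for the $t$-th iterate of $X^0$. The next lemma is a form of the known simulation of Turing machines by piecewise linear maps \citep{kcg,ss}. The Appendix gives a proof.

\begin{lemma}\label{lem:program}
Let $\mathcal L$ be a language in 2EXPTIME. There is a program, and a polynomial-time algorithm that maps each word to an integer $\ell\geq3$ (in unary) and a rational $X^0\in[-1,1]^D$, such that $X^t_2=0$ for all $t$ and:
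\begin{enumerate}
\item If the word is not in $\mathcal L$, then $X^t_1=0$ for all $t$.
\item If the word is in $\mathcal L$, then $X^t_1<0$ for all $t\geq2^{2^\ell}$.
\end{enumerate}
\end{lemma}

The value of a wire can only fall, whereas the coordinates of a program move in both directions. We therefore store each coordinate as a small deviation from a common offset that falls steadily.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $\mathcal L$ and a word, and apply Lemma~\ref{lem:program}. We build a network in which each wire has its own source, sink, and block. The requirements on a network then hold as long as the inputs of each wire are distinct. In the rules below, the name of a wire stands for its value, and a repeated input counts as one input with the total weight.

Start with wires $e_l^\pm$, for $l=0,\ldots,\ell$, with the gates used in Theorem~\ref{thm:lower} and $h=3$. (The two constant gates now have no inputs.) Let $\delta=3^{-2^\ell}$. By \eqref{eq:chain}, $e_\ell^-$ has value $\frac12$ through round $\ell$ and value $-\delta$ afterward.

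All remaining wires have cap $0$, and so have value $0$ in round $1$. A wire $\mathsf d_1$ has rule $e^-_\ell$, and a wire $\mathsf d_2$ has rule $\mathsf d_1$. They drop from $0$ to $-\delta$ in rounds $\ell+2$ and $\ell+3$, respectively. For each coordinate $\nu$ and each sign, a wire $\mathsf p_\nu^\pm$ has rule
\[
\big(\tfrac12\mp\tfrac14X^0_\nu\big)\mathsf d_1+\big(\tfrac12\pm\tfrac14X^0_\nu\big)\mathsf d_2.
\]
Its value is $0$ in rounds $1,\ldots,\ell+2$, is $-\frac\delta2\pm\frac\delta4X^0_\nu$ in round $\ell+3$, and is $-\delta$ afterward.

Finally, there are register wires $\mathsf x_\nu^\pm$. If the instruction for $\nu$ is $X'_\nu=\frac12(\sigma X_r+\sigma'X_s)$, with signs $\sigma$ and $\sigma'$, the rule of $\mathsf x_\nu^\pm$ is
\[
\tfrac12\mathsf x_r^{\pm\sigma}+\tfrac12\mathsf x_s^{\pm\sigma'}+\mathsf p_\nu^\pm.
\]
If the instruction is $X'_\nu=\frac12|X_r|$, the rules of $\mathsf x_\nu^+$ and $\mathsf x_\nu^-$ are, respectively,
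\[
\max\Big\{\frac{3\mathsf x_r^++\mathsf x_r^-}4,\frac{\mathsf x_r^++3\mathsf x_r^-}4\Big\}+\mathsf p_\nu^+
\qquad\text{and}\qquad
\min\Big\{\frac{3\mathsf x_r^++\mathsf x_r^-}4,\frac{\mathsf x_r^++3\mathsf x_r^-}4\Big\}+\mathsf p_\nu^-.
\]
In either case, if $\mathsf x^\pm=\omega\pm\frac\delta4X$ for a common offset $\omega$, the rule of $\mathsf x_\nu^\pm$ returns $\omega\pm\frac\delta4X'_\nu+\mathsf p_\nu^\pm$.

Let $t^*=(3^{2^\ell-1}-1)/2$. This is an integer, it is at least $2^{2^\ell}$, and $(t^*+\frac12)\delta=\frac16$. The registers have value $0$ in rounds $1,\ldots,\ell+3$. By induction on $t$,
\begin{equation}\label{eq:register}
\xi^{\ell+4+t}_{\mathsf x_\nu^\pm}=-\big(t+\tfrac12\big)\delta\pm\tfrac\delta4X^t_\nu\qquad\text{for } t=0,\ldots,t^*+1.
\end{equation}
Here we use that these values lie strictly between $-\frac12$ and $0$, so that each gate agrees with its rule. From round $\ell+4$ on, the largest register value falls by at least $\delta$ per round until it reaches $-\frac12$. So the trajectory is eventually constant.

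Mark $\mathsf x_1^+$ and $\mathsf x_2^+$, and set $\theta=-\frac16$. At $\bar\xi$, their rules return at most $-\frac16-\frac12$, so the marking is admissible. Proposition~\ref{pro:sim} gives a game with corresponding pure strategies $w_1$ and $w_2$. The game has a bounded number of strategies per wire and can be written down in polynomial time. By \eqref{eq:register}, the mixed procedure eliminates $w_\nu$ in round $\ell+4+t^*$ if $X^{t^*}_\nu<0$, and one round later otherwise. By Lemma~\ref{lem:program}, it eliminates $w_1$ before $w_2$ if and only if the word is in $\mathcal L$.
\end{proof}

\newpage
\appendix

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
We argue by induction on $m$. Let $Y=\conv\Sigma^m_{-i}$, which is non-empty and compact. Then $\BR_i(Y)$ is non-empty and compact. It is contained in $\Sigma_i^m$: This is trivial for $m=0$, and otherwise $\Sigma_i^m=\BR_i(\conv\Sigma_{-i}^{m-1})$. No member of $\BR_i(Y)$ is $\eps$-dominated, because the dominance inequality would extend to all of $Y$.

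Conversely, let $x\in\Sigma_i^m\setminus\BR_i(Y)$. By the minimax theorem, $u_i(\rho,y)-u_i(x,y)$ has a saddle point $(\rho^*,y^*)$ on $\Delta(S_i)\times Y$, and its value exceeds $\eps$. Since $\rho^*$ is a best reply to $y^*$, it lies in $\BR_i(Y)\subseteq\Sigma_i^m$. So $x$ is $\eps$-dominated by $\rho^*$.

For the pure procedure, repeat the argument with $Y=\Delta(S^m_{-i})$. Each strategy in the support of $\rho^*$ is a best reply to $y^*$, so $\rho^*\in\Delta(S_i^m)$.
\end{proof}

In the next lemma, the margin is shown as an argument.

\begin{lemma}\label{lem:small}
Fix a game. If $\eps>0$ is small enough, then $S_i^m(\eps)=S_i\cap\Sigma_i^m(\eps)=S_i^m(0)$ for all $i$ and $m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:br}, all the sets increase with $\eps$, and $S_i^m(0)\subseteq S_i^m(\eps)\subseteq S_i\cap\Sigma_i^m(\eps)$. Also, $\bigcap_{\eps>0}\Sigma_i^m(\eps)=\Sigma_i^m(0)$ by induction on $m$: Write each justifying belief as a mixture of $|S_{-i}|$ surviving strategies, and take convergent subsequences as $\eps\to0$. By \citet[Lemma~1]{ef}, $S_i\cap\Sigma_i^m(0)=S_i^m(0)$. Let the pure procedure with margin $0$ terminate at $M$. Since $S_i$ is finite, the claim holds for all $m\leq M$ once $\eps$ is small. For $m>M$, it follows from $S_i\cap\Sigma_i^m(\eps)\subseteq S_i\cap\Sigma_i^M(\eps)=S_i^m(0)$.
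\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Take a deterministic Turing machine with one two-way tape over $\{0,1\}$ that moves its head in every step and never stops. Choose it so that, started on a binary encoding of a word padded with zeros, it enters an accepting state within doubly exponential time if the word is in $\mathcal L$, and never does so otherwise.

Encode a configuration by the indicator vector $(Y_p)$ of the state and by two numbers $Y_{\mathrm{left}}$ and $Y_{\mathrm{right}}$. Each has the form $\sum_{r\geq1}2c_r3^{-r}$, where $c_1,c_2,\ldots$ are the symbols on one side of the head, read outward. The scanned cell counts as part of the right side. Let $\psi(y)=\frac12(|y|-|y-1|+1)$, which truncates $y$ to $[0,1]$. The first symbol of a side with code $y$ is $\psi(3y-1)$.

Call a state together with the two first symbols a case. The indicator $\chi$ of a case is $\psi(y-2)$, where $y$ is the sum of the three corresponding indicators. Within a case, each coordinate of the next configuration is a rational affine function $\Lambda$ of the current one. So that coordinate is the sum over cases of $\psi(\psi(\Lambda)+\chi-1)$. Add a coordinate that stays equal to $1$, and use it in place of all additive constants. One step of the machine is now a positively homogeneous map $\Psi$. It is a composition of rational linear maps and of maps that take the absolute value of some coordinates and copy the others.

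Call a map a layer if each of its output coordinates is given by an instruction. Instructions can copy a coordinate, create a zero, and halve a coordinate by averaging it with zero. So half of each absolute-value map is a composition of two layers. After clearing denominators, each output of a linear map is a sum of $2^b$ terms, for a common $b$, each of which is zero or plus or minus an input. So a positive multiple of the linear map is a composition of layers. By homogeneity, a positive multiple of $\Psi$ is a composition of some number $E$ of layers.

Arrange these layers in a ring of $E$ groups of coordinates, each computed from the preceding group. Put the initial configuration in the first group and zeros in the others. At time $Et$, the first group holds a positive multiple of the $t$-th configuration; at all other times it is zero. Let $X_{\mathrm{acc}}\geq0$ be its coordinate for the accepting state. Add coordinates $X_1$ and $X_2$, both initially zero, with $X_1'=\frac12(X_1-X_{\mathrm{acc}})$ and $X_2'=\frac12(X_2+X_2)$. If the machine never accepts, $X_1$ stays zero. If it accepts at step $t$, then $X_1<0$ from time $Et+1$ on. A polynomially large $\ell$ ensures $Et+1\leq2^{2^\ell}$.
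\end{proof}

To prove Theorem~\ref{thm:upper}, we use quantifier elimination. Say that a subset of a Euclidean space has \textbf{format $(d,\beta)$} if it is a finite Boolean combination of sign conditions on integer polynomials of degree at most $d$, whose coefficients have at most $\beta$ bits. The one-block case of Theorem~14.16 in \citet{bpr} gives the following.

\begin{quote}
If a subset of $\mathbb R^{k+l}$ has format $(d,\beta)$, where $d\geq2$ and $k,l\geq1$, then its projection to $\mathbb R^l$ has format $(d^{O(k)},\beta d^{O(kl)})$.
\end{quote}

\noindent These bounds do not depend on the number of polynomials.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: A finite-dimensional state.} Let $Q=\{(i,a,b):i\in\{1,2\},\ a,b\in S_i\}$, let $N=|Q|\leq2n^2$, and let $Z=(\{-1\}\cup[0,1])^Q$. For $z\in Z$, set
\[
C_i(z)=\conv\{(1-t)a+tb:\ a,b\in S_i,\ 0\leq t\leq z_{iab}\}.
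\]
Define $\Phi:Z\to Z$ as follows. The coordinate $\Phi(z)_{iab}$ is the largest $t\in[0,1]$ for which $a$ and $(1-t)a+tb$ are $\eps$-best replies to a common $y\in C_{-i}(z)$. It is $-1$ if there is no such $t$. By convexity, the same $y$ also works for all smaller $t\geq0$.

If a mixture of two pure strategies is an $\eps$-best reply to $y$, then so is one of the two. Hence $\conv\BR_i(C_{-i}(z))=C_i(\Phi(z))$. Let $z^0\equiv1$ and $z^{m+1}=\Phi(z^m)$. By Lemma~\ref{lem:br},
\[
\conv\Sigma_i^m=C_i(z^m)\qquad\text{and}\qquad\Sigma_i^{m+1}=\BR_i(C_{-i}(z^m)).
\]
Also, $z^m_{iaa}$ equals $1$ if $a\in\Sigma_i^m$ and equals $-1$ otherwise.

The map $\Phi$ is monotone. The set $\{(z,z')\in Z^2:z'\leq\Phi(z)\}$ is closed: Along a convergent sequence, the set of coordinates equal to $-1$ is eventually constant, and the justifying beliefs have convergent subsequences. It follows that $z^m$ decreases to a fixed point $z^*$ of $\Phi$. By monotonicity, every $z$ with $z\leq\Phi(z)$ satisfies $z\leq z^*$.

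\medskip
\noindent\emph{Step 2: Progress away from the limit.} Write $s(z)$ for the sum of the coordinates of $z$, and let $s^*=s(z^*)$. For $\delta>0$, define
\[
\eta(\delta)=\inf\Big(\{1\}\cup\{s(z)-s(\Phi(z)):\ z\in Z,\ \Phi(z)\leq z,\ s(z)\geq s^*+\delta\}\Big).
\]
Then $\eta(\delta)>0$. Otherwise, by compactness, some sequence of such points $z$ and their images $\Phi(z)$ would converge to a common limit $\bar z$. By closedness, $\bar z\leq\Phi(\bar z)$, and so $\bar z\leq z^*$. This contradicts $s(\bar z)\geq s^*+\delta$. Since $s(z^m)$ falls by at most $2N$ in total,
\begin{equation}\label{eq:count}
\#\{m:s(z^m)\geq s^*+\delta\}\leq2N/\eta(\delta).
\end{equation}

\medskip
\noindent\emph{Step 3: A lower bound on progress.} Let $\beta=\lceil\log_2H\rceil$. Call a set \textbf{simple} if it lies in a space of dimension $O(n^2)$ and has format $(n^{O(1)},\beta n^{O(n^2)})$. Call it \textbf{small} if it lies in a space of dimension $O(1)$ and has format $(n^{O(n^2)},\beta n^{O(n^2)})$. Boolean operations preserve formats. By the quoted theorem:
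\begin{itemize}
\item Quantifying $O(1)$ variables of a simple set gives a simple set.
\item Projecting a simple set to $O(1)$ coordinates gives a small set.
\item Quantifying variables of a small set gives a small set.
\end{itemize}
These operations will be nested only a bounded number of times, so all implied constants are absolute.

The graph of $\Phi$ is simple. To see this, fix the set of coordinates of $z$ that equal $-1$, and let $t\in[0,1]$. Write a member of $C_{-i}(z)$ as a convex combination of the endpoints of the segments that define $C_{-i}(z)$. Then $t\leq\Phi(z)_{iab}$ says that one linear equation and at most $2n$ linear inequalities in the weights have a non-negative solution. The coefficients are polynomials in $(z,t)$ of degree at most $2$, with $O(1)$ terms and integer coefficients of size $O(H)$. After adding slack variables, the system has a non-negative solution if and only if it has one supported on linearly independent columns. By Cramer's rule, this is determined by the signs of minors of order at most $2n+1$. These minors have degree $O(n)$ and coefficients with $O(n(\beta+\log n))$ bits. So $\{(z,t):0\leq t\leq\Phi(z)_{iab}\}$ is simple. Expressing that $t$ is maximal, or that no $t$ exists, takes one quantified variable. Intersecting over the coordinates gives the graph of $\Phi$.

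It follows that
\[
\Gamma=\big\{\big(s(z),\,s(z)-s(\Phi(z))\big):\ z\in Z,\ \Phi(z)\leq z\big\}
\]
is small. So is $\{s^*\}$, because $s^*=\max\{s:(s,0)\in\Gamma\}$. If $\{\delta\}$ is small, then $\{\eta(\delta)\}$ is small as well, since it is defined from $\Gamma$, $s^*$, and $\delta$ with $O(1)$ variables. In that case, $\eta(\delta)$ is a positive root of a non-zero integer polynomial whose coefficients have $\beta n^{O(n^2)}$ bits. By Cauchy's bound on roots, $\eta(\delta)\geq H^{-n^{O(n^2)}}$. So \eqref{eq:count} gives
\begin{equation}\label{eq:bound}
\#\{m:s(z^m)\geq s^*+\delta\}\leq R_0\qquad\text{whenever }\delta>0\text{ and }\{\delta\}\text{ is small},
\end{equation}
where $R_0=H^{n^{O(n^2)}}$.

\medskip
\noindent\emph{Step 4: Part 1.} Suppose a pure strategy $a$ is eventually eliminated. While $a\in\Sigma_i^m$, we have $z^m_{iaa}-z^*_{iaa}=2$, and so $s(z^m)\geq s^*+1$. By \eqref{eq:bound} with $\delta=1$, $a$ is eliminated by round $R_0$.

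\medskip
\noindent\emph{Step 5: Part 2.} Suppose the mixed procedure terminates. Since $\Phi(z)$ depends only on $C_1(z)$ and $C_2(z)$, we have $z^m=z^*$ for all large $m$. So the sets $U_m=\{\kappa\in Q:z^m_\kappa>z^*_\kappa\}$ decrease to the empty set. Discard the indices $m$ with $s(z^m)\geq s^*+1$, of which there are at most $R_0$. For the remaining indices, $0\leq z^*_\kappa<1$ for all $\kappa\in U_m$.

Fix a non-empty set $U$ that occurs at a remaining index. Let $m'$ be the last index with $U_{m'}=U$, and pick $\kappa\in U\setminus U_{m'+1}$. With $\mathbf 1_U$ the indicator vector of $U$, define
\[
\mathcal D=\{\delta>0:\ z^*+\delta\mathbf 1_U\in Z\ \text{ and }\ \Phi(z^*+\delta\mathbf 1_U)_\kappa=z^*_\kappa\}.
\]
For $\delta$ near zero, $z^*\leq z^*+\delta\mathbf 1_U\leq z^{m'}$. So, by monotonicity, $\mathcal D$ is a non-empty bounded interval with left endpoint $0$. It is also small. Indeed, take the simple set of tuples $(z,z',z'',\delta,s)$ with
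\[
\Phi(z)=z,\qquad z'=z+\delta\mathbf 1_U,\qquad z''=\Phi(z'),\qquad z''_\kappa=z_\kappa,\qquad\delta>0,\qquad s=s(z).
\]
Project it to $(\delta,s)$ and set $s=s^*$. The result is $\mathcal D$, because $z^*$ is the only fixed point with sum $s^*$.

Let $\delta_U=\frac12\sup\mathcal D$. Then $\delta_U\in\mathcal D$ and $\{\delta_U\}$ is small. If $U_m=U$ and $s(z^m)<s^*+\delta_U$, then $z^m\leq z^*+\delta_U\mathbf 1_U$. This implies $\kappa\notin U_{m+1}$, and so $m=m'$. By \eqref{eq:bound}, at most $R_0+1$ indices have $U_m=U$. At most $N$ non-empty sets $U$ occur. Hence $z^m=z^*$ for all $m\geq R_0+N(R_0+1)$, and the sets $\Sigma_i^m$ are constant from one round later. This bound is $H^{n^{O(n^2)}}=H^{2^{O(n^2\log n)}}$.
\end{proof}

\end{document}
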